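# The Convergence Rate of Neural Networks for Different Frequencies at Every Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a two-layer ReLU network needs to learn a sine wave of frequency $k$ on the circle, without assuming that training follows a linear system. Basri, Jacobs, Kasten and Kritchman derived a time of order $k^2$ from the linearized dynamics. We analyze the nonlinear dynamics of their network, in the limit of large width, large samples and small steps, and show that their law is one side of a sharp transition. For $m$ units initialized with variance $\kappa^2$, reducing the squared loss to 5% takes time $\Theta(k^2)$ if $m\kappa^2/k^4$ exceeds an explicit constant, approximately $2.003$. Below that constant it takes time of order $k^4$, and we compute the leading coefficient. With a vanishingly small random perturbation of the weights, we prove convergence to any fixed accuracy in time $O(k^4)$. For small initializations we then obtain the entire learning curve.

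## 1 Introduction

Gradient descent fits smooth structure before it fits fine detail. A natural way to measure this preference is to ask how the training time grows with the frequency of the target. Basri et al. [1] answered this question for a two-layer network with bias and uniformly distributed data. They computed the eigenvalues of the linearized dynamics and concluded that, on the circle, frequency $k$ is learned in time proportional to $k^2$.

Their argument needs the activation patterns to stay nearly fixed. The theorem they use [2] ensures this by requiring $m\kappa^2$ to be at least of order $n^7$, where $n$ is the sample size. For a network with a given value of $m\kappa^2$, it therefore says nothing about high frequencies.

We remove this assumption, keeping the architecture, the loss and the data distribution. The relevant parameter turns out to be $m\kappa^2/k^4$. As $k\to\infty$, the time needed to reduce the squared loss to 5% of its initial value is as follows, with $c_*\approx2.003$.

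| Limit of $m\kappa^2/k^4$ | Convergence time |
|---|---|
| $\infty$ | $\sim\pi^2\log(20)\,k^2$, the law of [1] |
| $c>c_*$ | $\Theta(k^2)$ |
| $c<c_*$ | $\sim C(c)\,k^4$, with $C(c)$ explicit |
| $0$, for example any fixed $m\kappa^2$ | $\sim C(0)\,k^4$, with $C(0)\approx16.16$ |

We prove the same transition for every loss level above 4.74%. At lower levels the $k^4$ lower bound persists, and we match it after adding random perturbations that may be as small as $e^{-\sqrt k}$.

The transition comes from two time scales. A unit can move its kinks in time $k^2$, but it needs time $k^4$ to change its norm by a useful amount. Moving the kinks suffices when the initial norms are large enough. Otherwise the network first forms a triangle wave and then slowly increases its slope. In the perturbed dynamics, once the tips of the triangles reach the target, they round off along it.

## 2 Prior Work

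The linear analysis of [1] builds on [2, 3]. It has since been extended to finite samples [4], nonuniform densities [5] and deep networks [5, 6]. Deviations from the kernel dynamics are bounded in [7], and [8] treats general linear models. In all these works the rates come from a fixed linear operator.

Less is known about frequencies when the features move. Zhang et al. [9] prove lower bounds on the time to learn high modes under a nonlinear gradient flow on an interval. They and Hong et al. [10] also show that the Gram spectrum of fixed ReLU features decays as $k^{-4}$. Our exponent 4 has the same origin, but here the output layer is frozen and the features must first be learned. In the mean-field limit [11, 12], Chizat et al. [13] prove polynomial rates for networks with both layers trained, starting close to the target. We know of no earlier result that gives matching upper and lower bounds in $k$ for the network of [1] outside the linear regime, or the exact scale at which the $k^2$ law ends.

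Several of our ingredients are established ideas. The initialization scale controls whether training is lazy [14]. Williams et al. [15] describe univariate training through the motion of knots. Small units align before they grow [16, 17]. The weight norm bounds the variation of the slope [18], and the energy identity limits the growth of that norm [19]. Our $k^4$ lower bound combines these last two facts. Our treatment of perturbations adapts the coupling argument of Jin et al. [20]. The main new results are the upper bounds, the exact threshold and the learning curve.

## 3 Background

### 3.1 A Nonlinear Dynamics Model

Write $x(\theta)=(\cos\theta,\sin\theta,1)^T$. The network with bias of [1] is

$$f(\theta)=\frac1{\sqrt{2m}}\sum_{r=1}^m a_r\,\sigma(w_r^Tx(\theta)),\qquad \sigma(y)=\max(y,0).$$

The $a_r$ are fixed uniform random signs. The first two coordinates of $w_r$ start as independent $\mathcal N(0,\kappa^2)$ variables, and the bias starts at zero. Gradient descent with step $\eta$ minimizes $\frac1{2n}\sum_i(\sin k\theta_i-f(\theta_i))^2$, where the $\theta_i$ are uniform and $k\ge2$. Time $t$ is $\eta$ times the number of iterations. We rescale by

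$$P_r=\frac{\sqrt{m/2}}{2k^2}\,w_r,\qquad \tau=\frac{t}{4\pi k^4},\qquad s_k=\mathbb E|P_r(0)|=\frac{\kappa\sqrt{\pi m}}{4k^2}.\tag{1}$$

A dot denotes $d/d\tau$.

We allow a *kick* at each integer time $t\ge1$. It adds to every $P_r$ an independent vector, uniform in the ball of radius

$$\nu_k\le k^{-7}\min(s_k,1).$$

Training is *plain* if $\nu_k=0$. It is *perturbed* if $\nu_k>0$ and $\log(1/\nu_k)=o(k)$. On a bounded interval of $\tau$, the kicks received by a unit have total length $O(k^{-3}\min(s_k,1))$.

A *wave* is a continuous function with $H(-y)=-H(y)$ and $H(\pi-y)=H(y)$. It satisfies $H(y+\pi)=-H(y)$ and is determined by its values on $[0,\pi/2]$. Formulas for waves, the inner product $\langle\cdot,\cdot\rangle$ and all norms refer to this interval. An unmarked norm is the $L^2$ norm. Define

$$\Psi_H(a,P)=\frac{k^2}2\,a\int_0^{2\pi}H(k\theta)\,\sigma(P^Tx(\theta))\,d\theta .$$

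This function is $C^1$ in $P\neq0$. We set $\nabla\Psi_H=0$ at $P=0$.

**Definition.** A *flow* is a random unit $(a,P_\tau)$, initialized as above and receiving kicks independent of its past, with two properties.

1. The output $2k^2\,\mathbb E[a\,\sigma(P_\tau^Tx(\theta))]$ equals $F_\tau(k\theta)$ for a wave $F_\tau$. We write $R_\tau=\sin-F_\tau$ for the residual.
2. Between kicks, $P_\tau$ is Lipschitz with a deterministic constant, and $\dot P=\nabla\Psi_{R_\tau}(a,P)$ whenever $P\ne0$.

We do not need uniqueness, since our results hold for every flow. The relative squared loss is $\mathcal E=\frac4\pi\|R\|^2$, and it starts at 1. The convergence time is

$$T_\epsilon=\inf\{t:\mathcal E\le\epsilon\}.$$

The following lemma, proved in Appendix A, connects flows to finite networks.

**Lemma 1.** Fix $k$, $s_k$, $\nu_k$, a time horizon and $\delta>0$. Run gradient descent with $1/\eta$ an integer and $\kappa$ given by (1), drawing the initial third coordinate of each $P_r$ uniformly from $[-\eta,\eta]$. Suppose that $\eta$ is small enough, and that $m,n$ are large enough given $\eta$. Then, with probability at least $1-\delta$, the output and the relative training and test losses stay uniformly within $\delta$ of those of some flow up to the horizon.

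The vanishing initial bias serves only to keep discrete iterates from landing exactly at $P=0$.

### 3.2 A Single Unit at High Frequency

For $|z|\le\pi/2$ define the wave $G_z(y)=\operatorname{sgn}(z)\min(|z|,y)$. Extend it in $z$ by $G_{\pi-z}=G_{z+2\pi}=G_z$. For a wave $H$ put $\phi_H(z)=\langle H,G_z\rangle$ and $v_H=\phi_H'$. Then $\phi_H$ is the wave that solves $-\phi_H''=H$, and

$$v_H(z)=\int_{|z|}^{\pi/2}H(y)\,dy\quad(|z|\le\pi/2),\qquad v_H(\pi-z)=-v_H(z).$$

Both $\phi_H$ and $v_H$ are $O(\|H\|_1)$. We abbreviate $\phi=\phi_R$ and $v=v_R$.

Let $\rho=|P|$. If $P^Tx(\theta)$ changes sign, write it as $A(\cos(\theta-\omega)-\cos\beta)$ with $A>0$ and $0<\beta<\pi$. The unit then has two kinks, at $\theta_\pm=\omega\pm\beta$. Each has strength

$$\mu=A\sin\beta=\frac{\rho\sin\beta}{\sqrt{1+\cos^2\beta}}.$$

Put $x_\pm=x(\theta_\pm)$, so that $|x_\pm|^2=2$ and $x_+^Tx_-=2\cos^2\beta$. The *phases* of the kinks are $z_\pm=k\theta_\pm$ if $a=-1$, and $z_\pm=k\theta_\pm+\pi$ if $a=1$.

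A unit without kinks is zero or affine in the input, so $\Psi_H$ and $\nabla\Psi_H$ vanish at it. For such units we set $\mu=0$ and $z_\pm=0$.

**Lemma 2.** For a unit with kinks, $\nabla z_\pm=\pm kx_\pm/\mu$, and

$$\Psi_H=\frac\mu2\big(\phi_H(z_+)+\phi_H(z_-)\big)+O(\rho\|H\|_1/k),\tag{2}$$

$$\nabla\Psi_H=\frac k2\big(v_H(z_+)x_+-v_H(z_-)x_-\big)+O(\|H\|_1),\tag{3}$$

$$\nabla^2\Psi_H=-\frac{k^2}{2\mu}\big(H(z_+)x_+x_+^T+H(z_-)x_-x_-^T\big).\tag{4}$$

The implied constants are absolute.

*Proof.* Differentiating $P^Tx(\theta_\pm)=0$ gives $\nabla\theta_\pm=\pm x_\pm/\mu$. The second derivative of $\sigma(P^Tx(\theta))$ in $\theta$ is

$$\mu(\delta_{\theta_+}+\delta_{\theta_-})-A\cos(\theta-\omega)\mathbf 1_{(\theta_-,\theta_+)}.$$

Integrate by parts twice in the definition of $\Psi_H$. The point masses give the main term of (2), because $-a\phi_H(k\theta_\pm)=\phi_H(z_\pm)$. Since $\phi_H$ has mean zero, one more integration by parts bounds the remainder.

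Next, $\nabla\Psi_H=\frac{k^2}2a\int_{\theta_-}^{\theta_+}H(k\theta)x(\theta)\,d\theta$. Two integrations by parts give (3), and differentiating the endpoints gives (4). ∎

Inside an expectation, $z$ denotes one of the two phases, chosen by a fair coin. When convenient we *fold* phases into $[-\pi/2,\pi/2]$ by identifying $z$, $z+2\pi$ and $\pi-z$. We call $\pi/2$ the crest and $-\pi/2$ the trough.

## 4 Convergence Times Beyond the Linear Model

The results are expressed through the clipped sine waves

$$F^p(y)=\min(py,\sin y),\qquad p\ge0,$$

and the two functions

$$L(p)=\frac4\pi\int_0^{\pi/2}(\sin y-py)_+^2\,dy,\qquad \Lambda(p)=\int_0^{\pi/2}y\,(\sin y-py)_+\,dy.$$

Here $L(p)$ is the loss of $F^p$, and $\frac\pi8L'=-\Lambda$. The function $\Lambda$ is Lipschitz, at most 1, positive on $[0,1)$ and zero afterwards. For $0<\epsilon<1$ let $p_\epsilon$ be the unique solution of $L(p_\epsilon)=\epsilon$. When $p\le2/\pi$, $F^p=py$ is a triangle wave and

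$$L(p)=1-\frac{8p}\pi+\frac{\pi^2p^2}6,\qquad\Lambda(p)=1-\frac{\pi^3p}{24}.\tag{5}$$

Let $\epsilon_0=\frac14-\frac2{\pi^2}\approx0.04736$. It exceeds $L(2/\pi)=\frac53-\frac{16}{\pi^2}\approx0.04553$.

Throughout, $\epsilon$ is fixed, $k\to\infty$ along any sequence, and $s_k\to s\in[0,\infty]$. Unless stated otherwise, results apply to both plain and perturbed flows.

**Theorem 1 (sharp transition).** Let $\epsilon_0<\epsilon<1$.

1. If $s>p_\epsilon$, then $T_\epsilon=\Theta(k^2)$.
2. If $s<p_\epsilon$, then
$$\frac{T_\epsilon}{k^4}\to\frac{96}{\pi^2}\log\frac{24-\pi^3s}{24-\pi^3p_\epsilon}.$$

**Theorem 2 (every accuracy).** Let $0<\epsilon<1$.

1. If $s=\infty$, then $T_\epsilon/k^2\to\pi^2\log(1/\epsilon)$. Moreover, $T_\epsilon=\Theta(k^2)$ whenever $s$ exceeds a finite constant depending on $\epsilon$.
2. If $s<p_\epsilon$, then $\liminf T_\epsilon/k^4\ge32(p_\epsilon-s)^2$.
3. Perturbed flows satisfy $T_\epsilon=O(k^4)$ for every $s$.
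4. Perturbed flows with $s<\min(p_\epsilon,2/\pi)$ satisfy
$$\frac{T_\epsilon}{k^4}\to4\pi\int_s^{p_\epsilon}\frac{dp}{\Lambda(p)}.$$

The case $s=\infty$ recovers the law of [1], whose eigenvalue is asymptotic to $1/(2\pi^2k^2)$ in our normalization. The table in the introduction follows from $p_{0.05}\approx0.62706$ and $c_*=16p_{0.05}^2/\pi$.

The limits are continuous in $\epsilon$. By Lemma 1, both theorems therefore also hold in probability for finite networks, provided that for each $k$ the step is small enough and $m,n$ are large enough.

### 4.1 Bounds That Hold at Every Scale

We work on a fixed interval $0\le\tau\le\tau_1$. Constants may depend on $\tau_1$, on $\epsilon$, and on $s$ when it is finite. They never depend on $k$.

For every wave $H$ we have $\langle H,F\rangle=\mathbb E\Psi_H$. A Lipschitz path has zero derivative at almost every time that it spends at the origin. So, between kicks,

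$$\frac d{d\tau}\langle H,F\rangle=\mathbb E[\nabla\Psi_H^T\dot P]=\mathbb E[\nabla\Psi_H^T\nabla\Psi_R],\qquad \frac\pi8\dot{\mathcal E}=-\mathbb E|\dot P|^2.\tag{6}$$

The kicks change $F$ by $O(1/k)$ in total. Hence $\mathcal E$ is nonincreasing up to $o(1)$, $\|R\|$ is bounded, and

$$\int_0^{\tau_1}\mathbb E|\dot P|^2\,d\tau\le\frac\pi8+o(1).\tag{7}$$

By homogeneity, $\rho\dot\rho=\Psi_R$. Lemma 2 therefore gives $|\dot P|\le Ck$ and

$$\dot\rho=\frac\mu\rho\cdot\frac{\phi(z_+)+\phi(z_-)}2+O(1/k),\tag{8}$$

$$\dot z_\pm=\frac{k^2}\mu\Big(v(z_\pm)-\cos^2\!\beta\;v(z_\mp)+O(1/k)\Big).\tag{9}$$

In particular $|\dot\rho|\le C$. The factor $k^2$ in (9) separates the two time scales.

Taking the supremum over $\|H\|_1\le1$ in (6) and using (3), we get

$$\|F_{\tau'}-F_\tau\|_\infty\le Ck\int_\tau^{\tau'}\mathbb E|\dot P|+O(1/k).\tag{10}$$

Now let $s<\infty$. By (7) and Cauchy–Schwarz,

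$$\big(\mathbb E|\rho_\tau-\rho_0|^2\big)^{1/2}\le\sqrt{\pi\tau/8}+o(1),\tag{11}$$

so $\mathbb E\rho^2$ is bounded. The same duality, applied to (2), gives

$$F=\mathbb E[\mu G_z]+O(1/k)\quad\text{uniformly}.\tag{12}$$

Thus $F$ is within $O(1/k)$ of a wave with bounded Lipschitz constant. Since $\mu G_z(y)\le\rho y$, we also obtain

$$F(y)\le y\,\mathbb E\rho+o(1),\qquad \mathcal E\ge L(\mathbb E\rho)-o(1).\tag{13}$$

**The lower bounds.** By (6) and $|\dot P|\le Ck$, reaching loss $\epsilon$ requires $\tau\ge c/k^2$. So $T_\epsilon=\Omega(k^2)$ for every $s$. If $s<p_\epsilon$, then by (11) and (13) it requires $\tau\ge\frac8\pi(p_\epsilon-s)^2-o(1)$. This proves Theorem 2(2).

We record one more estimate. Suppose that $p<2/\pi$ and $F(y)\le py+\delta$. Integrating the inequality $\sin y\ge2y/\pi$ gives

$$v(z)\ge\Big(\frac\pi4\Big(\frac2\pi-p\Big)-\delta\Big)\Big(\frac\pi2-|z|\Big),\qquad|z|\le\frac\pi2.\tag{14}$$

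For small $\delta$, the field $v$ then points from the trough to the crest.

### 4.2 The Time Scale $k^2$

In this subsection time is $u=k^2\tau=t/(4\pi k^2)$. Initially each phase is uniform modulo $2\pi$ and independent of $\rho_0$, which has a Rayleigh law with mean $s_k$.

**Proposition 3.** If $s=\infty$, then $\mathcal E\to e^{-4u/\pi}$ for every $u$. If $0<s<\infty$, every subsequence has a further subsequence along which $F$ converges locally uniformly to a solution of

$$\frac{dz}{du}=\frac{v_u(z)}\rho,\qquad F_u=\mathbb E[\rho\,G_{z_u}].\tag{15}$$

Here $\rho$ is constant in time and Rayleigh with mean $s$, and $z_0$ is uniform and independent of $\rho$.

*Proof.* For bounded $u$, every unit moves by $O(1/k)$. Units with $\rho_0$ bounded away from zero therefore have $\mu=\rho_0+O(1/k)$ and $\cos\beta=O(1/k)$. By (9), their phases satisfy $dz/du=(v(z)+o(1))/\rho_0$, and the kicks contribute $o(1)$ in total.

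Let $0<s<\infty$. By (10), (12) and Arzelà–Ascoli, $F$ converges locally uniformly along a subsequence. The limiting field $v$ is Lipschitz, since $v'=-R$. By Gronwall's inequality, the phases of units with $\rho_0\ge\delta$ converge to its trajectories. The other units contribute $O(\delta)+o(1)$ to (12). Letting $\delta\to0$ proves (15).

Let $s=\infty$. Then $\rho_0\to\infty$ in probability, so the phases move by $o(1)$ in probability. Each $v_H$ is $\frac12$-Hölder with constant $O(\|H\|)$. Hence (3) and (6) give, uniformly in $H$,

$$\frac d{du}\langle H,F\rangle=\mathbb E[v_H(z_0)v_R(z_0)]+o(\|H\|)=\frac2\pi\langle H,\phi_R\rangle+o(\|H\|).$$

So $R_u=\sin-\frac2\pi\int_0^u\phi_R\,du'+o(1)$ in $L^2$. The map $R\mapsto\phi_R$ is bounded and linear, and it fixes $\sin$. Gronwall's inequality gives $R_u\to e^{-2u/\pi}\sin$. ∎

**Proof of Theorem 2(1).** The limit follows from Proposition 3 and the near-monotonicity of $\mathcal E$. Now fix $u$ with $e^{-4u/\pi}<\epsilon/2$. There is a $K$ such that every flow with $k,s_k\ge K$ has loss at most $\epsilon/2$ at time $u$. Otherwise a sequence of counterexamples would contradict Proposition 3. ∎

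For finite $s$ the system (15) is nonlinear and can have many stationary points. To exclude the bad ones we use the following inequality, proved in Appendix B.

**Lemma 4.** Let $F$ be a Lipschitz wave with $\langle F',R'\rangle\ge0$. If $v$ has a zero in $[0,\pi/2)$, then $\mathcal E\le\epsilon_0$.

**Proposition 5.** Every solution of (15) satisfies $\lim_{u\to\infty}\mathcal E\le\max(\epsilon_0,L(s))$.

*Proof.* Along (15) we have $\frac\pi8\,d\mathcal E/du=-\mathbb E\,v(z)^2$, so $\mathcal E$ has a limit. Assume that it exceeds $\epsilon_0$. We show that it equals $L(s)$.

*Step 1: limit points are stationary.* Let $M_u=\mathbb E[\rho\,\delta_{z_u}]$, with folded phases, so that $F_u=\int G_z\,dM_u$. The map $z\mapsto G_z$ is continuous into the Sobolev space $H^1$. Weak convergence of these measures therefore implies $H^1$ convergence of the waves. It follows that the set $\Omega$ of limit points of $F_u$ as $u\to\infty$ is nonempty, compact and connected in $H^1$. The loss is constant on $\Omega$.

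Suppose $F_{u_j}\to F\in\Omega$. Since $\mathbb E\,v(z)^2$ is integrable in time, it tends to zero along some times $u_j'\in[u_j,u_j+1]$. Also,

$$\|F_{u_j'}-F_{u_j}\|_\infty\le\int_{u_j}^{u_j+1}\mathbb E|v(z)|\,du\to0 .$$

A weak limit $M$ of $M_{u_j'}$ therefore represents $F$. By Cauchy–Schwarz, $\int|v|\,dM=0$, so $v$ vanishes on the support of $M$.

*Step 2: some limit point has $\langle F',R'\rangle\ge0$.* For fixed $\rho$, the map $z_0\mapsto z_u$ is a diffeomorphism of the circle. By Liouville's formula its derivative is

$$\exp\Big(-\frac1\rho\int_0^uR_{u'}(z_{u'})\,du'\Big),$$

and this derivative has mean 1 over $z_0$. By Jensen's inequality, the integral in the exponent has nonnegative mean given $\rho$. Multiply this mean by $\rho$ and average. Since $R(z)=\langle G_z',R'\rangle$, we obtain

$$\int_0^u\langle F',R'\rangle\,du'=\int_0^u\mathbb E[\rho R(z)]\,du'\ge0\qquad\text{for all }u.$$

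Thus $\limsup_{u\to\infty}\langle F',R'\rangle\ge0$, and some $F\in\Omega$ has the stated property.

*Step 3: identification.* Take this $F$. By Lemma 4, its field $v$ has no zero in $(-\pi/2,\pi/2)$. By Step 1, $M$ is supported at $\pm\pi/2$, so $F=py$ for some $p$. Now $\langle F',R'\rangle=p(1-\pi p/2)$, which gives $0\le p\le2/\pi$. Since $L(2/\pi)<\epsilon_0$, in fact $p<2/\pi$.

By (14) and Step 1, every element of $\Omega$ close to $F$ is also a triangle wave. It has the same loss, so it equals $F$, because the quadratic in (5) is strictly decreasing on $(-\infty,2/\pi]$. As $\Omega$ is connected, $F_u\to F$.

Thus (14) holds with a fixed positive coefficient for all large $u$. The trough is a fixed point of a Lipschitz field, so almost surely no phase is there at any finite time. Almost every phase therefore tends to the crest. Hence $p=\mathbb E\rho=s$, and the limiting loss is $L(s)$. ∎

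**Proof of Theorem 1(1).** The lower bound and the case $s=\infty$ are already proved. If $p_\epsilon<s<\infty$, then $\max(\epsilon_0,L(s))<\epsilon$. By Propositions 3 and 5, every subsequence has a further subsequence on which $T_\epsilon/k^2$ is bounded. So $T_\epsilon=O(k^2)$. ∎

### 4.3 The Time Scale $k^4$

We return to the time $\tau$. Let $S$ solve

$$\dot S=\Lambda(S),\qquad S(0)=s.\tag{16}$$

**Proposition 6.** Suppose $\tau_1>0$ and $S(\tau_1)<2/\pi$. For $0<\tau\le\tau_1$,

$$\mathbb E\big|\rho_\tau-\rho_0-(S(\tau)-s)\big|\to0,\qquad \|F_\tau-S(\tau)y\|_\infty\to0.$$

*Proof.* Choose $\bar p\in(S(\tau_1),2/\pi)$, and stop the flow if $\mathbb E\rho$ exceeds $\bar p$. Until then, (13) and (14) give

$$v(z)\ge c\,(\pi/2-|z|)\quad(|z|\le\pi/2),\qquad \phi(\pi/2)=\int_0^{\pi/2}v\ge c.$$

Fix $\delta>0$, small compared with $c$. Call a unit *regular* if $\delta s_k\le\rho_0\le s_k/\delta$ and both of its initial phases are at distance at least $2\delta$ from the trough. A unit is regular with probability $1-O(\delta)$.

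Follow a regular unit for as long as $\rho>\rho_0/2$ and each phase stays within $2\pi$ of its initial value. Since $2\beta=\theta_+-\theta_-$, we then have $\beta=\pi/2+O(1/k)$ and $\mu=(1-o(1))\rho$. The kicks change the phases by $o(1)$ and the norm by $o(\rho_0)$ in total.

By (9), a phase at distance at least $\delta$ from both crest and trough moves toward the crest, at speed at least $c\delta k^2/(2\rho)$. Since $|\dot\rho|\le C$, both phases come within $\delta$ of the crest in time $O(\rho_0/(\delta k^2))$, and during this time $\rho=(1+o(1))\rho_0$. The same drift then keeps them within $2\delta$ of the crest. From that point on, (8) gives

$$\dot\rho=\phi(\pi/2)+O(\delta)+o(1)>0 .$$

So the two conditions under which we followed the unit never fail.

By Cauchy–Schwarz, the irregular units contribute $O(\sqrt\delta)$ to $\mathbb E\rho$. After a time $o(1)$, (12) therefore gives

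$$F=y\,\mathbb E\rho+O(\sqrt\delta)+o(1).$$

Since $\phi(\pi/2)=\langle R,y\rangle$, every regular unit then satisfies $\dot\rho=\Lambda(\mathbb E\rho)+O(\sqrt\delta)+o(1)$. The others satisfy $|\dot\rho|\le C$. Averaging and applying Gronwall's inequality gives $\mathbb E\rho=S+O(\sqrt\delta)+o(1)$. For small $\delta$ and large $k$ the flow is thus not stopped before $\tau_1$. Letting $k\to\infty$ and then $\delta\to0$ proves both claims. ∎

**Proof of Theorem 1(2).** Here $s<p_\epsilon<2/\pi$. By Proposition 6, $\mathcal E(\tau)\to L(S(\tau))$ while $S(\tau)<2/\pi$. The limit is strictly decreasing, and $\mathcal E$ is nonincreasing up to $o(1)$. Hence

$$\frac{T_\epsilon}{4\pi k^4}\to\int_s^{p_\epsilon}\frac{dp}{\Lambda(p)}.$$

Evaluating the integral with (5) gives the stated formula. ∎

### 4.4 Learning to Any Accuracy

When the slope passes $2/\pi$, the kinks gathered at the crest have to separate. We use the kicks for this purpose. In this subsection the flow is perturbed and $s<\infty$. We first show that at most times the kinks lie near zeros of $v$ that are not repelling. Write $R_-=\max(-R,0)$.

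**Lemma 7.** $\displaystyle\int_0^{\tau_1}\mathbb E\big[\mu\,(|v(z)|+R_-(z))\big]\,d\tau\to0$.

*Proof.* We have

$$|v(z_+)x_+-v(z_-)x_-|^2\ge2\sin^2\!\beta\,\big(v(z_+)^2+v(z_-)^2\big).$$

Since $\mu\le\rho\sin\beta$, (3) gives $\mu|v(z_\pm)|\le C\rho(|\dot P|+1)/k$. By (7) and (11), the first term integrates to $O(1/k)$.

For the second term fix $\delta>0$. Call a unit *unstable* if $\mu\ge\delta$, $\rho\le1/\delta$, and $R\le-\delta$ at one of its phases. As $R$ and $\mathbb E\rho^2$ are bounded,

$$\mathbb E[\mu R_-(z)]\le C\delta+C\delta^{-1}\Pr(\text{unstable}).$$

It suffices to show that the time integral of this probability tends to zero. Constants below may depend on $\delta$.

Choose $\ell=\ell_k$ with $\log(1/\nu_k)=o(\ell)$ and $\ell=o(k)$. Put $\gamma=(\ell/k)^{1/3}$, and consider the windows $[\tau,\tau+\ell/k^2]$. By (7), the quantity

$$J(\tau)=k\int_\tau^{\tau+\ell/k^2}\mathbb E|\dot P|$$

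has integral $O(\gamma^3)$. So $J(\tau)\le\gamma^2$ outside a set of times of measure $O(\gamma)$. Fix a $\tau$ with $J(\tau)\le\gamma^2$. The estimates below are uniform in this choice.

By (10), $R$ changes uniformly by $o(1)$ during the window. By Markov's inequality, with probability at least $1-\gamma$ the unit stays in the ball $B$ of radius $2\gamma/k$ around $P_\tau$. We show that a unit that is unstable at time $\tau$ has conditional probability $o(1)$ of staying in $B$. This gives $\Pr(\text{unstable})\le\gamma+o(1)$, as required.

Let $N=k^{-2}\nabla^2\Psi_{R_\tau}(a,P_\tau)$ for an unstable unit. By (4), $N$ is bounded and has rank at most 2. Say $R(z_+)\le-\delta$. The component of $x_+$ orthogonal to $x_-$ has squared length $2-2\cos^4\beta\ge2\delta^4$. Testing $N$ on this component shows that its top eigenvalue $\lambda$ is at least $\delta^6$. The spectrum consists of $0$, $\lambda$ and one further number. Some $\lambda_0\in\{\lambda/2,3\lambda/4\}$ is therefore at distance at least $\lambda/8$ from it.

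On $B$, the quantities $z_\pm$, $x_\pm$ and $\mu$ vary by $o(1)$. By (4) and (12), $k^{-2}\nabla^2\Psi_R=N+o(1)$ on $B$ throughout the window.

Condition on the history before the first kick in the window and on all later kicks. The field $\nabla\Psi_R$ is deterministic, so this conditioning does not affect it. Consider two values of the first kick that differ by a top eigenvector of $N$ of length $h$, and suppose that both resulting trajectories stay in $B$. Their difference $D$ satisfies $\dot D=k^2(N+o(1))D$. For $Q=D^T(N-\lambda_0I)D$ we get

$$k^{-2}\dot Q=2\lambda_0Q+2|(N-\lambda_0I)D|^2+o(|D|^2)\ge2\lambda_0Q.$$

Just after the first kick, $Q\ge\lambda h^2/4$ and more than half of the window remains. At the end of the window, $Q\le C$. Therefore $h\le Ce^{-\lambda\ell/4}=o(\nu_k)$.

The set of first kicks that keep the unit in $B$ thus meets each line in the top eigendirection in a set of diameter $o(\nu_k)$. By Fubini's theorem its probability is $o(1)$. ∎

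The two conditions in Lemma 7 determine the shape of the output.

**Lemma 8.** Let $M$ be a finite nonnegative measure on $[-\pi/2,\pi/2]$, and suppose that $F=\int G_z\,dM$ has $\mathcal E<1$. If $v=0$ and $R\ge0$ on the support of $M$, then $F=F^p$ for some $p\in(0,1]$.

*Proof.* Let $M^+$ be the restriction of $M$ to $(0,\pi/2]$ plus its mirror image under $y\mapsto\pi-y$. Let $K\subset[0,\pi]$ be its support. The set $K$ is nonempty, since otherwise $F\le0$ and $\mathcal E\ge1$. On $K$ we have $v=0$ and $R\ge0$.

As distributions on $(0,\pi)$, $R''\le-\sin+M^+$. So $R$ is strictly concave on every open interval that misses $K$. Suppose that such an interval $(y_1,y_2)$ had both endpoints in $K$. Then $R>0$ inside it, whereas $\int_{y_1}^{y_2}R=v(y_1)-v(y_2)=0$. This is impossible, so $K=[b,\pi-b]$ for some $b\le\pi/2$.

If $b<\pi/2$, then $R=-v'=0$ on $K$. In particular, $b=0$ gives $F=\sin=F^1$.

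If $b>0$, strict concavity and $R(0)=0\le R(b)$ give $R>0$ on $(0,b)$. As $v(b)=0$, it follows that $v>0$ on $(-b,b)$. So $M$ has no mass there, and $F=py\le\sin y$ on $[0,b]$. For $b=\pi/2$ this says that $F=F^p$, with $p>0$ because $\mathcal E<1$. For $b<\pi/2$ we have $pb=\sin b$ and $F=\sin$ on $[b,\pi/2]$, so again $F=F^p$. ∎

Define the *effective slope* $q(\tau)$ by $L(q(\tau))=\mathcal E(\tau)$. Consider any bounded time interval on which $\mathcal E$ stays in a fixed compact subset of $(0,1)$. On such an interval,

$$\int\|F_\tau-F^{q(\tau)}\|_\infty\,d\tau\to0.\tag{17}$$

To see this, take any sequence of frequencies and times along which the integrand of Lemma 7 tends to zero. By (12), every weak limit of the folded measures $\mathbb E[\mu\delta_z]$ satisfies the hypotheses of Lemma 8. Hence $\|F-F^q\|_\infty\to0$ along that sequence. Lemma 7 now gives convergence in measure, and boundedness gives (17).

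The residual $H=\sin-F^q$ is nonnegative, so $\|\phi_H\|_\infty=\langle H,y\rangle=\Lambda(q)$. Also $\langle H,F^q\rangle=q\Lambda(q)$. Combining these facts with (8), (17) and the identity $\mathbb E[\rho\dot\rho]=\langle R,F\rangle$, we obtain

$$\dot\rho\le\Lambda(q)+\zeta\quad\text{for every unit},\qquad \big|\mathbb E[\rho\dot\rho]-q\Lambda(q)\big|\le\zeta.\tag{18}$$

Here $\zeta=\zeta_k(\tau)\ge0$ is deterministic and bounded, and $\int\zeta\,d\tau\to0$.

**Proof of Theorem 2(3).** Part 1 covers $s=\infty$, so let $s<\infty$. By Proposition 6 if $s<2/\pi$, and by Theorem 1(1) otherwise, the loss at $\tau=1$ is bounded away from 1.

Suppose that $\mathcal E>\epsilon$ on $[0,\tau_1]$ along a subsequence. For large $k$ we then have $q\Lambda(q)\ge c$ on $[1,\tau_1]$, and (11) gives $\mathbb E\rho^2\le C\tau$ there. Neither $c$ nor $C$ depends on $\tau_1$. By (7), Cauchy–Schwarz and (18),

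$$\frac\pi8+o(1)\ge\int_1^{\tau_1}\frac{(\mathbb E[\rho\dot\rho])^2}{\mathbb E\rho^2}\,d\tau\ge\frac{c^2}C\log\tau_1-o(1).$$

This bounds $\tau_1$, so $T_\epsilon=O(k^4)$. ∎

**Proof of Theorem 2(4).** We show that $q(\tau)\to S(\tau)$ for every $\tau>0$. The formula for $T_\epsilon$ then follows as in Theorem 1(2).

Fix $0<\tau_0<\tau_1$ with $S(\tau_0)<2/\pi$. Since $\Lambda$ is Lipschitz and $\Lambda(1)=0$, we can choose $\bar p\in(S(\tau_1),1)$. We work on $[\tau_0,\tau_1]$ and stop if $q$ exceeds $\bar p$, so that (18) applies. By Proposition 6, both $q(\tau_0)$ and $\mathbb E\rho_{\tau_0}$ tend to $S(\tau_0)$. Moreover, $\rho_{\tau_0}\ge3c$ with probability $1-o(1)$, where $c=(S(\tau_0)-s)/4$.

Define the growth deficit $d$ of a unit, and two integrals, by

$$d=\Lambda(q)+\zeta-\dot\rho,\qquad Z(\tau)=\int_{\tau_0}^\tau\mathbb E\,d,\qquad I(\tau)=\int_{\tau_0}^\tau\Lambda(q).$$

By (18), $0\le d\le C$. Between kicks, (6) gives

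$$\Lambda(q)\,\dot q=\mathbb E|\dot P|^2\ge\mathbb E\dot\rho^2\ge2\Lambda(q)\,\mathbb E\dot\rho-\Lambda(q)^2.$$

Hence $\dot q\ge\Lambda(q)-2\,\mathbb E\,d$. The jumps of $q$ sum to $o(1)$, so

$$q\ge S(\tau_0)+I-2Z-o(1),\qquad \mathbb E\rho=S(\tau_0)+I-Z+o(1).\tag{19}$$

By (18) and (19),

$$\mathbb E[\rho d]=\Lambda(q)(\mathbb E\rho-q)+O(\zeta)\le Z+C\zeta+o(1).$$

Since $\rho_\tau\ge\rho_{\tau_0}-\int_{\tau_0}^\tau d-o(1)$, Markov's inequality gives $\Pr(\rho_\tau<c)\le Z/c+o(1)$. Therefore

$$\dot Z=\mathbb E\,d\le\frac{\mathbb E[\rho d]}c+C\Pr(\rho<c)\le CZ+C\zeta+o(1).$$

Gronwall's inequality gives $Z\to0$ uniformly.

By (13), $q\le\mathbb E\rho+o(1)$. Together with (19), this gives

$$q(\tau)=S(\tau_0)+\int_{\tau_0}^\tau\Lambda(q)+o(1).$$

A second application of Gronwall's inequality shows that $q\to S$ uniformly. In particular, for large $k$ the flow is not stopped before $\tau_1$. ∎

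Together with (17), this proof also identifies the function being learned. It is $\min(S(\tau)y,\sin y)$, up to an error whose uniform norm vanishes on average over time.

## 5 Discussion

On the circle, the convergence time of a ReLU network does not follow a single power of the frequency. The quadratic law holds up to a frequency proportional to $(m\kappa^2)^{1/4}$, including a range in which the dynamics are already nonlinear. Beyond that frequency the time is quartic. In this model, a small initialization strengthens the preference for low frequencies.

The effect of early stopping changes as well. The linear model returns a sine wave of reduced amplitude, and its time grows as $\log(1/\epsilon)$. A small, perturbed network returns a sine wave of bounded slope. As $p\to1$ we have $\Lambda(p)\asymp(1-p)^{5/2}$ and $L(p)\asymp(1-p)^{7/2}$, so the coefficient of $k^4$ in Theorem 2(4) grows as $\epsilon^{-3/7}$.

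Several questions remain open.

- Lemma 1 gives no explicit bounds on the width, the sample size or the step.
- For $\epsilon\le\epsilon_0$, our general $k^4$ upper bound uses perturbations, and we locate the transition only within a factor that depends on $\epsilon$.
- We do not determine the order of $T_\epsilon$ at the critical value $s=p_\epsilon$.
- Our proofs use the geometry of the circle. They do not extend the results of [1] for higher-dimensional spheres.

## References

[1] R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS, 2019.

[2] S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.

[3] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

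[4] Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. IJCAI, 2021.

[5] R. Basri, M. Galun, A. Geifman, D. Jacobs, Y. Kasten, S. Kritchman. Frequency bias in neural networks for input of non-uniform density. ICML, 2020.

[6] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[7] B. Bowman, G. Montúfar. Implicit bias of MSE gradient optimization in underparameterized neural networks. ICLR, 2022.

[8] Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179.

[9] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.

[10] Q. Hong, J. Siegel, Q. Tan, J. Xu. On the activation function dependence of the spectral bias of neural networks. arXiv:2208.04924.

[11] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

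[12] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[13] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[14] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[15] F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.

[16] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[17] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.

[18] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.

[19] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.

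[20] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

## Appendix

### A From gradient descent to flows

We prove Lemma 1. Here $k$ is fixed and constants may depend on it.

**The population recursion.** For fixed $\eta$, consider a random unit that receives the kicks and is updated by

$$P\leftarrow P+\frac\eta{4\pi k^4}\,g(a,P),\qquad g(a,P)=\frac{k^2}2\,a\int_{P^Tx(\theta)>0}\big(\sin k\theta-\bar f(\theta)\big)\,x(\theta)\,d\theta,$$

where $\bar f=2k^2\,\mathbb E[a\sigma(P^Tx)]$. In the variables (1), gradient descent is this recursion with empirical averages over units and inputs.

The initial law is invariant under two maps. One reflects $P$ according to $\theta\mapsto-\theta$ and changes the sign of $a$. The other reflects $P$ according to $\theta\mapsto\pi/k-\theta$ and keeps $a$. If a law has both invariances, then $\bar f(\theta)=F(k\theta)$ for a wave $F$. The update then commutes with both maps, and the kicks are isotropic. By induction, the output is a wave at every step.

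The field $g$ is homogeneous of degree zero and continuous away from the origin. It is $C^1$ away from the cone $P_3^2=P_1^2+P_2^2$. Along each ray off this cone, the Jacobian determinant of the update is a polynomial in $1/|P|$ with constant term 1. It is thus nonzero almost everywhere, so the update preserves absolute continuity. The kicks preserve it too. Since the initial law has a density, almost surely no iterate equals zero.

**Large width and sample size.** Couple the network with $m$ independent copies $\bar P_r$ of the recursion, using the same signs, initial values and kicks. We claim that $\frac1m\sum_r|P_r-\bar P_r|\to0$ in probability at each step, as $m,n\to\infty$.

Suppose that this holds at a given step. The uniform law of large numbers gives $\|f-\bar f\|_\infty\to0$. By the uniform law of large numbers over arcs, the empirical gradient field then converges uniformly to $g$ on $P\ne0$. The fields are bounded, and $g$ is almost surely continuous at $\bar P_r\neq0$. So the claim holds at the next step. The outputs and both losses therefore converge over any finite number of steps.

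**Small steps.** We have $|g|\le C(1+\mathbb E|P|)$. By Gronwall's inequality, the interpolated paths, with the kicks subtracted, are Lipschitz on bounded time intervals with a deterministic constant independent of $\eta$. Their joint laws with the signs and kicks are thus tight.

Along a subsequence of any sequence $\eta\to0$, we may realize the paths so that they converge locally uniformly, almost surely. Second moments are bounded, so the outputs converge uniformly and their limits are waves. The fields converge locally uniformly away from the origin, so the limiting path solves $\dot P=\nabla\Psi_R$ there. Independence of future kicks from the past is preserved in the limit. Hence every subsequential limit is a flow. This proves that flows exist, and together with the preceding step it proves the lemma. ∎

### B An inequality for waves

We prove Lemma 4. Let $v(b)=0$ with $0\le b<\pi/2$, so that $\int_b^{\pi/2}R=0$. Put $h=\pi/2-b$ and

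$$\psi(y)=\min\Big(1,\frac{\pi/2-y}h\Big).$$

Integration by parts and direct calculation give

$$\langle R',\psi\rangle=\frac1h\int_b^{\pi/2}R=0,\qquad\langle\cos,\psi\rangle=\frac{\sin h}h,\qquad\|\psi\|^2=\frac\pi2\Big(1-\frac{4h}{3\pi}\Big).$$

Since $F'=\cos-R'$, the hypothesis $\langle F',R'\rangle\ge0$ implies $\|R'\|^2\le\langle R',\cos-c\psi\rangle$ for every real $c$. By Cauchy–Schwarz and the best choice of $c$,

$$\|R'\|^2\le\frac\pi4-\frac{\langle\cos,\psi\rangle^2}{\|\psi\|^2}.$$

The function $h/3-h^3/36$ increases on $[0,\pi/2]$ and stays below $0.416<4/(3\pi)$. Therefore

$$\Big(\frac{\sin h}h\Big)^2\ge\Big(1-\frac{h^2}6\Big)^2=1-h\Big(\frac h3-\frac{h^3}{36}\Big)\ge1-\frac{4h}{3\pi},$$

and so $\|R'\|^2\le\frac\pi4-\frac2\pi$.

It remains to show that $\|R\|^2\le\frac14\|R'\|^2$. We use the Wirtinger inequalities $\int R^2\le C\int R'^2$ on an interval of length $l$. They hold with $C=(l/\pi)^2$ if $R$ has mean zero or vanishes at both ends, and with $C=(2l/\pi)^2$ if $R$ vanishes at one end.

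- If $b\le\pi/4$, use $R(0)=0$ on $[0,b]$ and the zero mean on $[b,\pi/2]$.
- If $b>\pi/4$, then $R$ vanishes at some $y_0\in(b,\pi/2)$. Use both endpoints on $[0,y_0]$ and one endpoint on $[y_0,\pi/2]$.

In each case both constants are at most $\frac14$. We conclude that

$$\mathcal E=\frac4\pi\|R\|^2\le\frac1\pi\Big(\frac\pi4-\frac2\pi\Big)=\epsilon_0 .\qquad∎$$
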